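\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{\textbf{Remark}}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\di}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Fc}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}

\title[Optimal embeddings without monotonicity or convexity]{Optimal Skorokhod embeddings for Lipschitz payoffs of the maximum or the local time, without monotonicity or convexity}
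\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the optimal Skorokhod embeddings for a Lipschitz payoff $F$ of the maximum which need not be monotone, and for a Lipschitz payoff $F$ of the local time which need not be convex or concave.

For the maximum we assume that the upper tail of the target law is in $L\log L$. If $F'\neq0$ almost everywhere then, for any admissible starting law, the optimal joint law of terminal value and maximum is unique. It is attained by a stopping rule of Az\'ema--Yor type, with a boundary that need not be monotone and with randomised stopping at the maximum. For a deterministic start we give an explicit necessary and sufficient condition for optimality, and an optimal superhedge.

For the local time we assume that the process starts at zero and that the target has no atom there. If the level sets of $F'$ are null, the optimal stopping time is unique. It is of Vallois type, and its two boundaries are monotone functions of the index $\E[F'(L_\tau)\mid L_\tau>l]$.
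\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Hobson \cite{H98a} observed that, once call prices at one maturity are known, the highest price of a lookback option in a continuous martingale model is the value of an optimal Skorokhod embedding problem. One is given a Brownian motion $B$ and a law $\mu$, and maximises an expected payoff over the stopping times $\tau$ for which $B_\tau\sim\mu$ and $B_{\cdot\wedge\tau}$ is uniformly integrable. Two of the basic payoffs are functions of the maximum $M_\tau$ and of the local time at zero $L_\tau$.

The embedding of Az\'ema and Yor \cite{AY} maximises $\E[F(M_\tau)]$ for increasing $F$, and that of Perkins \cite{Per} does so for decreasing $F$. Their versions for a general starting law are due to Hobson \cite{H98b} and to Hobson and Pedersen \cite{HP}. The two embeddings of Vallois \cite{V83,V92} maximise $\E[F(L_\tau)]$ for convex and for concave $F$. We refer to \cite{O04} for a survey. Beiglb\"ock, Cox and Huesmann \cite{BCH} derived such results from a single principle of exchanging paths, in which monotonicity or convexity decides whether an exchange is profitable.

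Cox and K\"allblad \cite[Section 1]{CK} pointed out that no optimal construction was known once these shape conditions are dropped, and doubted that a simple description could exist. This was their motivation for an approach through controlled measure-valued martingales, which they applied to Asian options and which was developed further in \cite{CKLS}. That approach characterises the value by an equation whose state variable is a measure.

In this paper we show that, for the maximum and for the local time, the optimiser has a simple description after all. Let $F$ be Lipschitz, with $F'\ne0$ almost everywhere, and let the upper tail of $\mu$ be in $L\log L$. Theorem~\ref{thm:unique} says that, for any starting law below $\mu$ in convex order, there is exactly one optimal law of $(B_\tau,M_\tau)$. It is attained by
\begin{equation}\label{eq:taumax}
\tau_{\xi,\Theta}=\inf\{t\ge0: B_t\le\xi(M_t)\ \text{ or }\ M_t\ge\Theta\},
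\end{equation}
where $\xi$ is a function and $\Theta$ is a random level drawn at time zero. When $B_0=0$, Theorem~\ref{thm:criterion} identifies the optimiser: an embedding of the form \eqref{eq:taumax} is optimal if and only if, almost surely, $M_\tau$ maximises
\begin{equation}\label{eq:introcrit}
m\longmapsto\int_0^m\frac{B_\tau-\xi(y)}{y-\xi(y)}\,\di F(y)
\end{equation}
over the possible values $m\ge B_\tau$ of the maximum. The boundary $\xi$ rises where $F$ rises and falls where $F$ falls. The maximal value of \eqref{eq:introcrit} gives the static part of an optimal superhedge. We prove both theorems for payoffs which may also depend on $B_\tau$.

For the local time, let $B_0=0$ and $\mu(\{0\})=0$, and let $F$ be Lipschitz with $F'$ constant on no set of positive measure. Theorem~\ref{thm:local} says that the optimal stopping time is unique and has the form
\begin{equation}\label{eq:tauloc}
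\tau_\varphi=\inf\{t\ge0:B_t\notin(-\varphi_-(L_t),\varphi_+(L_t))\}.
\end{equation}
In the embeddings of Vallois, $\varphi_+$ and $\varphi_-$ are monotone in $l$. In general they are non-decreasing functions of the index $\E[F'(L_\tau)\mid L_\tau>l]$, and this property implies optimality whenever $L_\tau$ is unbounded.

The proofs rest on one observation. Suppose that we decide in which order the mass of $\mu$ is to be stopped. The martingale property then dictates at which value of the maximum, or of the local time, each piece of mass stops. We may therefore move a small amount of mass to a different place in the order, and repair the martingale property by shifting the rest slightly. There is an explicit trading strategy against which the repair costs nothing to first order, and this strategy turns out to be the optimal hedge. No general duality theorem is needed.

Several ingredients come from earlier work. The linear descriptions of the joint laws are due to Rogers \cite{Rog} and Vallois for the maximum, and to Roynette, Vallois and Yor \cite{RVY} for the local time. The possible laws of the maximum alone were studied in \cite{KR,V94}. Martingales built from an ordering of the target go back to Dubins and Gilat \cite{DG}. Our hedges have the same form as those of \cite{H98a,BHR} for monotone $F$ and of \cite{CHO} for convex or concave $F$, and the first-order condition for $\xi$ is related to the equation in the maximality principle \cite{Pes,O07}. Dual optimisers for general payoffs are known to exist in a relaxed sense \cite{BNS}, but without a formula. The closest result to ours is that of Hobson and Klimmek \cite{HK}. They show that the Az\'ema--Yor or the Perkins embedding is optimal for $f(B_\tau,M_\tau)$ when $\partial_mf(x,m)/(m-x)$ is monotone in $x$, in the same direction for all $m$. We allow the direction to change with $m$, and the optimiser then depends on the payoff.

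Section~\ref{sec:form} formulates the two problems, and Sections~\ref{sec:max} and~\ref{sec:loc} solve them. Section~\ref{sec:ex} gives the hedges, treats payoffs with flat pieces, and constructs optimisers in closed form for some straddles and call spreads. Options on variance, which are also mentioned in \cite{CK}, are not covered by our results; see Section~\ref{sec:concl}.

\section{Problem formulation using joint laws}\label{sec:form}

Let $B$ be a Brownian motion with $B_0\sim\lambda$, on a filtered probability space satisfying the usual conditions. We are free to choose the space, so that external randomisation is allowed. Put $M_t=\sup_{s\le t}B_s$, and normalise the local time at zero so that $|B_t|-L_t$ is a martingale. An \emph{embedding} of $\mu$ is a finite stopping time $\tau$ such that $B_\tau\sim\mu$ and $B_{\cdot\wedge\tau}$ is uniformly integrable. Embeddings exist when $\lambda$ and $\mu$ are integrable and $\lambda$ is below $\mu$ in convex order \cite{O04}, and we assume this throughout. We write $C_\mu(y)=\int(x-y)^+\mu(\di x)$ and $\E[Z;E]=\E[Z\ind_E]$.

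\begin{problem}[The maximum]\label{prob:max}
Suppose that $\int_1^\infty x\log x\,\mu(\di x)<\infty$. Let $f$ be continuous on $\{(x,m):x\le m\}$ and $\kappa$-Lipschitz in $m$, with $\int|f(x,x)|\,\mu(\di x)<\infty$. Suppose that, for all $m$ outside a Lebesgue null set, $\partial_mf(x,m)$ exists for every $x<m$. Maximise $\E[f(B_\tau,M_\tau)]$ over embeddings of $\mu$.
\end{problem}

Every payoff $f(x,m)=F(m)$ with $F$ Lipschitz is allowed here.

\begin{problem}[The local time]\label{prob:loc}
Suppose that $\lambda=\delta_0$ and $\mu(\{0\})=0$, and let $F$ be $\kappa$-Lipschitz on $[0,\infty)$. Maximise $\E[F(L_\tau)]$ over embeddings of $\mu$.
\end{problem}

Let $\Rc$ be the set of laws of pairs $(X,M)$ such that $X\sim\mu$, $X\le M$ and
\begin{equation}\label{eq:R}
\E[X-y;M>y]=C_\lambda(y),\qquad y\in\R.
\end{equation}
Since $X>y$ implies $M>y$, this is equivalent to
\begin{equation}\label{eq:R2}
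\E[(y-X)^+;M>y]=C_\mu(y)-C_\lambda(y),\qquad y\in\R.
\end{equation}
For a law in $\Rc$ put $a(y)=\P(M>y)-\lambda((y,\infty))$. For $y<y'$ we have
\[
(X-y)\ind_{\{M>y\}}-(X-y')\ind_{\{M>y'\}}=(X-M)\ind_{\{y<M\le y'\}}+\int_y^{y'}\ind_{\{M>z\}}\,\di z .
\]
Taking expectations gives
\begin{equation}\label{eq:Rdiff}
\E[M-X;M\in\di y]=a(y)\,\di y .
\end{equation}
Hence the right-continuous function $a$ is non-negative. Moreover $\P(X<M,\,M\in\di y)=n(y)\,\di y$ for a density $n$, and $\{n>0\}=\{a>0\}$ up to a null set.

In Problem~\ref{prob:loc}, let $\Vc=\Vc(\mu)$ be the set of laws of pairs $(X,L)$ such that $X\sim\mu$, $L\ge0$ and, as measures on $[0,\infty)$,
\begin{equation}\label{eq:V}
2\E[X^+;L\in\di l]=2\E[X^-;L\in\di l]=q(l)\,\di l,\qquad q(l):=\P(L>l).
\end{equation}
Since $X\neq0$, we have $\P(\pm X>0,\,L\in\di l)=n_\pm(l)\,\di l$. Both densities are positive almost everywhere on $(0,l^*)$, where $l^*=\sup\{l:q(l)>0\}$.

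\begin{lemma}\label{lem:laws}
\textup{(i)} $\Rc$ is the set of laws of $(B_\tau,M_\tau)$ for embeddings $\tau$. If $X\in\{\xi(M),M\}$ a.s.\ for a Borel function $\xi$ with $\xi(y)<y$, then the law is realised by an embedding \eqref{eq:taumax} with $\Fc_0$-measurable $\Theta$.

\textup{(ii)} $\Vc$ is the set of laws of $(B_\tau,L_\tau)$ for embeddings $\tau$. If $|X|=\varphi_\pm(L)$ a.s.\ on $\{\pm X>0\}$ for positive Borel functions $\varphi_\pm$, then the law is realised by the embedding \eqref{eq:tauloc}.
\end{lemma}

For $\lambda=\delta_0$ these descriptions are known \cite{Rog,RVY}. Appendix~\ref{app} gives a proof which includes a general starting law. From now on we optimise over the convex sets $\Rc$ and $\Vc$.

Let $\Gamma(s)$ be the average of the quantile function of $X^+$ over $(1-s,1)$. It is non-increasing, and
\begin{equation}\label{eq:HL}
\E[X^+;E]\le\P(E)\,\Gamma(\P(E))
\end{equation}
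for every event $E$ of positive probability. The moment assumption in Problem~\ref{prob:max} gives $\int_0^1\Gamma(s)\,\di s<\infty$, by the $L\log L$ maximal inequality.

\begin{lemma}\label{lem:exist}
The sets $\Rc$ and $\Vc$ are weakly compact, $M$ and $L$ are uniformly integrable over them, and both problems have optimisers. Further, suppose that $\mu_k\to\mu$ weakly with uniformly integrable first moments, and that $\pi_k\in\Vc(\mu_k)$. Then a subsequence of $(\pi_k)$ converges to a law in $\Vc(\mu)$, and $\E[F(L)]$ converges along it.
\end{lemma}

\begin{proof}
By \eqref{eq:R} and \eqref{eq:HL}, $y\le\Gamma(\P(M>y))$ whenever $\P(M>y)>0$. So $M$ is stochastically smaller than $\Gamma(U)$ with $U$ uniform, as in \cite{BD}. Also $M\ge X$, which gives tightness and uniform integrability. Condition \eqref{eq:R} passes to a weak limit at each $y$ which is not an atom of the limiting law of $M$, and then holds for all $y$ by right-continuity. The objective is continuous because $|f(x,m)-f(x,x)|\le\kappa(m-x)$.

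By \eqref{eq:V}, $\E[L]=\E|X|$ and $\E[(L-l)^+]=\E[|X|;L>l]$. Thus uniform integrability of $X$ implies that of $L$. Condition \eqref{eq:V} says that $\E[2X^\pm b(L)]=\E[\int_0^Lb]$ for bounded continuous $b$, and this passes to the limit.
\end{proof}

\section{The Maximum}\label{sec:max}

\subsection{Reordering and local optimality}

To explain the construction below, take $\lambda=\delta_0$ and attach to $X$ an arbitrary atomless rank $R$. Let $y(\rho)$ solve
\[
\E[(y-X)^+;R>\rho]=C_\mu(y),
\]
and put $M=X\vee y(R)$. This choice is designed to give \eqref{eq:R2}. For atomless $\mu$, the rank $R=X$ gives the Az\'ema--Yor law, and $R=-X$ gives the Perkins law. We shall use a rank which is a small perturbation of an optimal $M$.

For a law in $\Rc$, define a function $w$ on $\{a>0\}$ by
\begin{equation}\label{eq:w}
w(y)\,a(y)\,\di y=\E[\partial_mf(X,M);X<M,\,M\in\di y].
\end{equation}
Then $|w|\le\kappa n/a$. If $f(x,m)=F(m)$, then $w=F'n/a$.

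\begin{lemma}\label{lem:localopt}
Let the law of $(X,M)$ be optimal in Problem~\ref{prob:max}. Let $\alpha<\beta$ be real numbers with $\inf_{[\alpha,\beta)}a>0$, and put
\[
G(x,m)=f(x,m)+\int_{-\infty}^m(x-y)\,w(y)\ind_{[\alpha,\beta)}(y)\,\di y .
\]
Then, almost surely on $\{M\in[\alpha,\beta]\}$, $M$ maximises $G(X,\cdot)$ on $[\alpha\vee X,\beta]$.
\end{lemma}

\begin{proof}
Set $w=0$ outside $[\alpha,\beta)$, so that $w\in L^1(\R)$. By Fubini's theorem and \eqref{eq:R}, the expectation of $G-f$ is the same for all laws in $\Rc$. Hence our law also maximises $\E[G]$.

Suppose that the claim fails. Since $G$ is continuous in $m$, there is an open interval $J\subset(\alpha,\beta)$ such that the event
\[
E=\Big\{M\in[\alpha,\beta],\ X\le\inf J,\ \inf_JG(X,\cdot)>G(X,M)\Big\}
\]
has positive probability. Let $M'$ be an independent uniform point of $J$ on $E$, and let $M'=M$ off $E$. Then
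\begin{equation}\label{eq:gain}
\E[G(X,M')]>\E[G(X,M)].
\end{equation}
Toss an independent coin, and let $M^\eps=M'$ with probability $\eps$ and $M^\eps=M$ otherwise. On $D_\eps=\{X<M^\eps\}$ the law of $M^\eps$ is absolutely continuous.

\emph{Step 1: repairing the constraint.} For $y,\rho\in[\alpha,\beta]$ put
\[
\Phi_\eps(y,\rho)=\E\big[(y-X)^+;D_\eps\cap\{M^\eps>\rho\}\big]-C_\mu(y)+C_\lambda(y).
\]
This function is continuous, and non-increasing in $\rho$. By \eqref{eq:R2}, $\Phi_0(\rho,\rho)=0$, and so $|\Phi_\eps(\rho,\rho)|\le\eps\,\E[(\beta-X)^+]$. The variables $M$ and $M'$ differ only when both lie in $[\alpha,\beta]$, and $\P(X<M=\alpha)=0$. Therefore
\begin{equation}\label{eq:ends}
\Phi_\eps(\alpha,\alpha)=\Phi_\eps(\beta,\beta)=0,\qquad\text{and so}\qquad\Phi_\eps(\alpha,\rho)\le0\le\Phi_\eps(\beta,\rho).
\end{equation}
The right derivative of $\Phi_\eps$ in $y$ is
\[
\P\big(\{X\le y\}\cap D_\eps\cap\{M^\eps>\rho\}\big)+\mu((y,\infty))-\lambda((y,\infty)).
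\]
It equals $a(y)$ when $\eps=0$ and $\rho=y$, and in general it differs from $a(y)$ by at most $\eps+|\int_y^\rho n|$. So there are $\eta,\delta>0$ such that it is at least $\delta$ whenever $y\in[\alpha,\beta)$, $\eps\le\eta$ and $|y-\rho|\le\eta$.

Let $K=\E[(\beta-X)^+]/\delta$, and take $\eps\le\eta$ with $K\eps\le\eta/2$. By the derivative bound and \eqref{eq:ends}, $\Phi_\eps(\cdot,\rho)$ has exactly one zero $y_\eps(\rho)\in[\alpha,\beta]$ within distance $\eta$ of $\rho$, and
\[
|y_\eps(\rho)-\rho|\le K\eps .
\]
The map $y_\eps$ fixes $\alpha$ and $\beta$, and it is continuous by uniqueness of the zero. Near the diagonal $\Phi_\eps$ increases in $y$ and does not increase in $\rho$, so $y_\eps$ is locally, and hence globally, non-decreasing. Extend it to $\R$ by the identity, and put
\[
\tilde M=X\vee y_\eps(M^\eps)\ \text{ on }D_\eps,\qquad \tilde M=X\ \text{ off }D_\eps .
\]

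We check \eqref{eq:R2} for $(X,\tilde M)$. If $y\notin[\alpha,\beta)$, then $\{\tilde M>y\}$ and $\{M>y\}$ agree on $\{X<y\}$. If $y\in[\alpha,\beta)$, let $\rho$ be the largest solution of $y_\eps(\rho)=y$. On $\{X<y\}$ the event $\{\tilde M>y\}$ is then $D_\eps\cap\{M^\eps>\rho\}$, and \eqref{eq:R2} is the equation $\Phi_\eps(y,\rho)=0$. Thus the law of $(X,\tilde M)$ belongs to $\Rc$.

\emph{Step 2: the cost of the repair.} Write $s(m)=y_\eps(m)-m$ and $\hat M=X\vee(M+s(M))$. We claim that
\begin{equation}\label{eq:free}
\E[G(X,\hat M)-G(X,M);X<M]=o(\eps).
\end{equation}
On $\{X<M\}$, the difference $f(X,\hat M)-f(X,M)-s(M)\partial_mf(X,M)$ is almost surely $o(\eps)$, and is bounded by $2\kappa K\eps$. By dominated convergence and \eqref{eq:w}, the contribution of $f$ to \eqref{eq:free} is $\int swa+o(\eps)$.

For the remaining part of $G$, note that
\[
\Big|\int_M^{\hat M}(X-y)w(y)\,\di y-(X-M)\int_M^{M+s(M)}w\Big|\le2K\eps\sup_m\int_{m-K\eps}^{m+K\eps}|w|=o(\eps).
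\]
By \eqref{eq:Rdiff}, its contribution is therefore $-\int a(m)\int_m^{m+s(m)}w(y)\,\di y\,\di m+o(\eps)$. This is $-\int swa+o(\eps)$, because $a\le1$ and
\begin{equation}\label{eq:translate}
\int\Big|\int_m^{m+s(m)}w-s(m)w(m)\Big|\,\di m\le\int_{-K\eps}^{K\eps}\|w(\cdot+t)-w\|_{L^1}\,\di t=o(\eps).
\end{equation}
The two contributions cancel, which proves \eqref{eq:free}.

\emph{Step 3: conclusion.} When the coin selects $M'$, we have $|\tilde M-M'|\le K\eps$. When it selects $M$, we have $\tilde M=\hat M$ on $\{X<M\}$ and $\tilde M=M$ elsewhere. Hence
\[
\E[G(X,\tilde M)]-\E[G(X,M)]=\eps\big(\E[G(X,M')]-\E[G(X,M)]\big)+o(\eps).
\]
By \eqref{eq:gain} this is positive for small $\eps$, contradicting optimality.
\end{proof}

\subsection{The form of the optimiser and its uniqueness}

\begin{theorem}\label{thm:unique}
In Problem~\ref{prob:max}, suppose that for almost every $m$ the map $x\mapsto\partial_mf(x,m)/(m-x)$ is injective on $(-\infty,m)$. This holds if $f(x,m)=F(m)$ and $F'\ne0$ almost everywhere. Then there is exactly one optimal law of $(B_\tau,M_\tau)$, and it is realised by an embedding of the form \eqref{eq:taumax}.
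\end{theorem}

\begin{proof}
Take an optimal law. The set $O=\{y:a(y-)\wedge a(y)>0\}$ is open, $a$ is bounded below on its compact subsets, and $\{a>0\}\setminus O$ is countable. Almost surely on $\{X<M\}$, therefore, $M$ lies in $O$, is a Lebesgue point of $w$, and is a point of differentiability of $f(X,\cdot)$. Apply Lemma~\ref{lem:localopt} to the compact intervals in $O$ with rational endpoints, and differentiate at the maximum. This gives
\[
\partial_mf(X,M)=(M-X)\,w(M)\qquad\text{a.s.\ on }\{X<M\}.
\]
By injectivity, the conditional law of $X$ given $M$ and $\{X<M\}$ is a point mass. So $X\in\{\xi(M),M\}$ for a Borel function $\xi$ with $\xi(y)<y$, and Lemma~\ref{lem:laws} applies.

Now take two optimal laws, with functions $a_1$ and $a_2$. Their average is optimal, so the same $\xi$ serves for both. By \eqref{eq:Rdiff}, $n_i(y)=a_i(y)/(y-\xi(y))$ and $\int a_i<\infty$. Since $\P(M>k)=\P(X>k)+\P(X\le k<M)$, we have
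\[
a_i(k)=\mu((k,\infty))-\lambda((k,\infty))+\int\ind_{\{\xi(y)\le k<y\}}\frac{a_i(y)}{y-\xi(y)}\,\di y,\qquad k\in\R.
\]
Subtract the two equations, take absolute values, and integrate against a bounded, positive, strictly increasing function $\gamma$. We obtain
\[
\int|a_1-a_2|(k)\,\gamma(k)\,\di k\le\int|a_1-a_2|(y)\Big(\frac1{y-\xi(y)}\int_{\xi(y)}^y\gamma(k)\,\di k\Big)\di y .
\]
The average in brackets is strictly less than $\gamma(y)$, so $a_1=a_2$. Hence the two laws agree off the diagonal and give the same law to $M$. They are therefore equal.
\end{proof}

The stopping time itself need not be unique. For decreasing $F$ and $\lambda=\delta_0$, the constructions of \cite{Per} and \cite{HP} are different and are both optimal.

\subsection{A necessary and sufficient condition}

Now let $\lambda=\delta_0$ and $\mu\ne\delta_0$, so that $M\ge0$ and $a(y)=\P(M>y)$ for $y\ge0$. Let $r\in(0,\infty]$ be the supremum of the support of $\mu$. Put $I=[0,r]$ if $\mu$ has an atom at $r$, and $I=[0,r)$ otherwise. By \eqref{eq:R} we have $M\le r$, and by \eqref{eq:Rdiff} we have $X=r$ on $\{M=r\}$. So $M\in I$ almost surely.

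For $\beta\in I$ we have $a\ge\mu([\beta,\infty))>0$ on $[0,\beta)$. Thus $n/a$ and $w$ are integrable on compact subsets of $I$. To each law in $\Rc$ we may then associate
\begin{equation}\label{eq:GH}
G(x,m)=f(x,m)+\int_0^m(x-y)w(y)\,\di y,\qquad H(x)=\sup_{m\in I,\ m\ge x}G(x,m).
\end{equation}
Let $\Xi$ be the set of Borel functions $\xi$ on $I$ such that $\xi(y)<y$, the function $1/(y-\xi(y))$ is integrable on compact subsets of $I$, and $\int_IC_\mu(y)/(y-\xi(y))\,\di y<\infty$.

\begin{theorem}\label{thm:criterion}
Consider Problem~\ref{prob:max} with $\lambda=\delta_0$ and $\mu\neq\delta_0$.

\textup{(i)} A law in $\Rc$ is optimal if and only if its own functions \eqref{eq:GH} satisfy $G(X,M)=H(X)$ almost surely. The value of the problem is then $\int H\,\di\mu$.

\textup{(ii)} For every Lipschitz $F$,
\[
\max_\tau\E[F(M_\tau)]=F(0)+\min_{\xi\in\Xi}\int\Big(\sup_{m\in I,\ m\ge x}\int_0^m\frac{x-\xi(y)}{y-\xi(y)}\,\di F(y)\Big)\mu(\di x).
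\]

\textup{(iii)} If $f(x,m)=F(m)$ and $F'\ne0$ almost everywhere, the boundary $\xi$ of Theorem~\ref{thm:unique} attains this minimum. Outside a null set, it is non-decreasing on each subinterval of $I$ on which $F$ increases, and non-increasing on each one on which $F$ decreases.
\end{theorem}

For an embedding of the form \eqref{eq:taumax} and $f=F$, we have $w(y)=F'(y)/(y-\xi(y))$. The condition in (i) is then the one stated at \eqref{eq:introcrit}.

\begin{proof}
(i) Necessity follows from Lemma~\ref{lem:localopt}, applied to a sequence of intervals $[0,\beta]$ which exhausts $I$.

For sufficiency, \eqref{eq:HL} gives $C_\mu(y)\le a(y)\Gamma(a(y))$ on $[0,r)$. The measure $n(y)\,\di y$ is bounded by the atomless part of the law of $M$, so its image under $a$ is bounded by Lebesgue measure. Hence
\begin{equation}\label{eq:integrable}
\int_IC_\mu\,\frac na\,\di y\le\int_I\Gamma(a(y))\,n(y)\,\di y\le\int_0^1\Gamma(s)\,\di s<\infty .
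\end{equation}
Let $(X',M')$ have any law in $\Rc$. For $y\ge0$ we have $\E[X'-y;M'>y]=0$ and $\E[|X'-y|;M'>y]=2C_\mu(y)$. By \eqref{eq:integrable}, Fubini's theorem applies, and
\begin{equation}\label{eq:weak}
\E[f(X',M')]=\E[G(X',M')]\le\int H\,\di\mu .
\end{equation}
If $G(X,M)=H(X)$, then equality holds for $(X,M)$.

(ii) Given $\xi\in\Xi$, use $w(y)=F'(y)/(y-\xi(y))$ in \eqref{eq:GH}. Then
\[
G(x,m)=F(0)+\int_0^m\frac{x-\xi(y)}{y-\xi(y)}\,\di F(y),
\]
and \eqref{eq:weak} holds for the same reason as before. For an optimal law take $\xi(y)=y-a(y)/n(y)$. This lies in $\Xi$ by \eqref{eq:integrable}, and gives equality by (i).

(iii) The boundary of Theorem~\ref{thm:unique} is the function $\xi$ just used, by \eqref{eq:Rdiff}. By (i), there is a set $T$ of full measure in $(0,r)$ such that each $m\in T$ maximises $G(\xi(m),\cdot)$. Let $m_1<m_2$ lie in $T$, and suppose that $\xi(m_2)\le m_1$. The affine function $G(\cdot,m_2)-G(\cdot,m_1)$ is non-positive at $\xi(m_1)$ and non-negative at $\xi(m_2)$. Hence
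\begin{equation}\label{eq:twopoint}
\big(\xi(m_2)-\xi(m_1)\big)\int_{m_1}^{m_2}w\ge0 .
\end{equation}
If $F$ increases on $[m_1,m_2]$, this gives $\xi(m_1)\le\xi(m_2)$. That inequality is trivial in the remaining case $\xi(m_2)>m_1$.

If $F$ decreases on $[m_1,m_2]$, then \eqref{eq:twopoint} gives $\xi(m_1)\ge\xi(m_2)$, and we must exclude the case $x:=\xi(m_2)>m_1$. In that case apply \eqref{eq:twopoint} with $m\in T\cap(x,m_2)$ in place of $m_1$. It gives $\xi(m)\ge x$, so that $n(m)/a(m)\ge1/(m-x)$ for almost every such $m$. This contradicts the local integrability of $n/a$.
\end{proof}

\section{The Local Time}\label{sec:loc}

For a law in $\Vc$ define the \emph{index}
\[
A(l)=\E[F'(L)\mid L>l],\qquad 0\le l<l^* .
\]
It is bounded by $\kappa$ and locally absolutely continuous, with $A'=(A-F')(n_++n_-)/q$. Define $b_+$, $b_-$ and $c$ on $[0,l^*)$ by
\begin{equation}\label{eq:b}
b_\pm(0)=A(0),\qquad b_\pm'=\frac{2(A-F')\,n_\pm}{q},\qquad c(l)=F(l)-\int_0^lA .
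\end{equation}
Then $A=(b_++b_-)/2$. In this section we write
\begin{equation}\label{eq:Gloc}
G(x,l)=F(l)-\frac12\int_0^l(b_++b_-)+b_+(l)x^++b_-(l)x^- ,
\end{equation}
so that $G(0,l)=c(l)$. If instead $b_\pm$ are any bounded Borel functions on $[0,\infty)$, then \eqref{eq:V} shows that the function \eqref{eq:Gloc} satisfies
\begin{equation}\label{eq:weakloc}
\E[G(X,L)]=\E[F(L)]\qquad\text{for every law in }\Vc .
\end{equation}

\begin{lemma}\label{lem:locopt}
If the law of $(X,L)$ is optimal in Problem~\ref{prob:loc}, then, with $b_\pm$ given by \eqref{eq:b},
\begin{equation}\label{eq:contact}
G(X,L)=\sup_{l<l^*}G(X,l)\qquad\text{almost surely.}
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. As in Lemma~\ref{lem:localopt}, we find $\beta<l^*$ and a variable $L'\ge0$ with an absolutely continuous law such that $L'=L$ on $\{L>\beta\}$, $L'\le\beta$ on $\{L\le\beta\}$, and $\E[G(X,L')-G(X,L)]>0$. Replace $b_\pm(l)$ by $b_\pm(l\wedge\beta)$ for all $l\ge0$, and redefine $G$ and $c=G(0,\cdot)$ by \eqref{eq:Gloc}. The last expectation is unchanged, and \eqref{eq:weakloc} now applies. Let $L^\eps=L'$ with probability $\eps$, and $L^\eps=L$ otherwise.

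\emph{Step 1: repairing the constraint.} Let $e=\E|X|$, and put
\[
z^\eps_\pm(\rho)=2\E[X^\pm;L^\eps>\rho],\qquad Z^\eps=z^\eps_{\sgn X}(L^\eps),
\]
\[
Q_\eps(t)=\P(Z^\eps<t),\qquad l_\eps(t)=\int_t^e\frac{\di u}{Q_\eps(u)} .
\]
Under each of the measures $2X^\pm\,\di\P$, the variable $Z^\eps$ is distributed as Lebesgue measure on $[0,e]$. So $Z^\eps>0$ almost surely, and $Q_\eps$ is continuous and positive on $(0,e]$. Let $\tilde L=l_\eps(Z^\eps)$. At $l=l_\eps(t)$ we have
\[
2\E[X^\pm;\tilde L>l]=t,\qquad\P(\tilde L>l)=Q_\eps(t)=-\frac{\di t}{\di l}.
\]
Thus the law of $(X,\tilde L)$ belongs to $\Vc$.

We have $\tilde L=L^\eps+s_{\sgn X}(L^\eps)$, where $s_\pm(\rho)=l_\eps(z_\pm^\eps(\rho))-\rho$. We now bound these shifts. When $\eps=0$, both $z^0_\pm(\rho)$ equal $z(\rho)=\int_\rho^\infty q$, and $l_0(z(\rho))=\rho$ for $\rho<l^*$. In general $|z^\eps_\pm-z|\le e\eps$, and $z^\eps_\pm=z$ on $[\beta,\infty)$. It follows that $Q_\eps=Q_0$ on $[0,z(\beta)]$, that $Q_\eps\ge q(\beta)$ on $[z(\beta),e]$, and that
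\[
\int_0^e|Q_\eps-Q_0|\le\E|Z^\eps-Z^0|\le2e\eps .
\]
Hence $|s_\pm|\le K\eps$, where $K=3e/q(\beta)^2$. Moreover $s_+$ and $s_-$ equal one and the same constant $s_\infty$ on $[\beta,l^*)$.

\emph{Step 2: the cost of the repair.} The function $c$ is Lipschitz, and $b_\pm'\in L^1$. Use dominated convergence for $c$, and use \eqref{eq:V} and the estimate \eqref{eq:translate} for $b_\pm$. This gives
\[
\E\big[G(X,L+s_{\sgn X}(L))-G(X,L)\big]=\sum_\pm\int_0^{l^*}s_\pm\Big(c'n_\pm+\frac12qb_\pm'\Big)\di l+o(\eps).
\]
The integrands vanish on $(0,\beta)$ by \eqref{eq:b}. The integrals over $(\beta,l^*)$ add up to $s_\infty\E[F'(L)-A(\beta);L>\beta]$, which is zero by the definition of $A$. Therefore
\[
\E[F(\tilde L)]-\E[F(L)]=\eps\,\E[G(X,L')-G(X,L)]+o(\eps),
\]
which contradicts optimality.
\end{proof}

\begin{definition}\label{def:ordered}
A law in $\Vc$ is \emph{ordered by its index} if it is concentrated on a set $\Sigma$ such that, for all $(x,l),(x',l')\in\Sigma$ with $xx'>0$,
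\[
A(l)<A(l')\quad\Longrightarrow\quad|x|\le|x'| .
\]
\end{definition}

For such a law put $\psi_\pm(u)=\sup\{|x|:(x,l)\in\Sigma,\ \pm x>0,\ A(l)\le u\}$, with $\sup\emptyset=0$. These functions are non-decreasing, and
\begin{equation}\label{eq:psi}
\psi_\pm(A(L)-)\le|X|\le\psi_\pm(A(L))\qquad\text{a.s.\ on }\{\pm X>0\}.
\end{equation}

\begin{lemma}\label{lem:ordered}
A law in $\Vc$ satisfies \eqref{eq:contact} if and only if it is ordered by its index. In that case $|b_\pm|\le5\kappa$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:contact}. Almost every $l<l^*$ maximises $G(x,\cdot)$ for some $x>0$, and also for some $x<0$. Take two such values $l,l'$, with corresponding points $x,x'>0$, and write $\Delta$ for an increment from $l$ to $l'$. Then
\[
\Delta c+x\,\Delta b_+\le0\le\Delta c+x'\Delta b_+ .
\]
Hence $\sgn\Delta b_+=-\sgn\Delta c$, and $\Delta b_+>0$ implies $x\le x'$. The same argument applies on the negative side. So $\Delta b_+$, $\Delta b_-$ and their mean $\Delta A$ all have the same sign, and the law is ordered by its index. Also $|\Delta b_\pm|\le2|\Delta A|\le4\kappa$. The bound on $b_\pm$ follows by continuity, since $|b_\pm(0)|\le\kappa$.

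Conversely, assume \eqref{eq:psi}. Put $\theta=2\psi_-/(\psi_++\psi_-)$ where both $\psi_\pm$ are positive and finite. For $x>0$ let $\gamma_x=(x-\psi_+)\theta$ on this set, and $\gamma_x=0$ elsewhere. We claim that
\[
\partial_lG(x,l)=\gamma_x(A(l))\,A'(l)\qquad\text{for almost every }l<l^*.
\]
Where $A(l)$ is one of the countably many jump points of $\psi_\pm$, we have $A'=0$ almost everywhere. There $A=F'$, and both sides vanish. Elsewhere \eqref{eq:V} and \eqref{eq:psi} give $2n_\pm=q/\psi_\pm(A)$. So $b_+'=\theta(A)A'$ and $c'=-\psi_+(A)b_+'$, which proves the claim.

Now let $(x,l)\in\Sigma$ with $x>0$. Then $\gamma_x(u)(u-A(l))\le0$ for all $u$. The truncation $\gamma_x^k$ of $\gamma_x$ to $[-k,k]$ has the same property, so for $l'<l^*$
\[
\int_l^{l'}\gamma^k_x(A)A'=\int_{A(l)}^{A(l')}\gamma_x^k(u)\,\di u\le0 .
\]
Dominated convergence gives $G(x,l')\le G(x,l)$. The case $x<0$ is symmetric.
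\end{proof}

\begin{theorem}\label{thm:local}
Consider Problem~\ref{prob:loc}.

\textup{(i)} Every optimal law is ordered by its index. A law which is ordered by its index, and under which $L$ is unbounded, is optimal. If $\mu$ gives no mass to some neighbourhood of zero, then $L$ is unbounded under every law in $\Vc$.

\textup{(ii)} Suppose that every level set of $F'$ is Lebesgue null. Then there are functions $\varphi_\pm$ such that $\tau_\varphi$ in \eqref{eq:tauloc} is optimal, and every optimal embedding equals $\tau_\varphi$ almost surely. Almost everywhere on $(0,l^*)$, $\varphi_\pm=\psi_\pm\circ A$ with $\psi_\pm$ non-decreasing.

\textup{(iii)} For every Lipschitz $F$,
\[
\max_\tau\E[F(L_\tau)]=\min_{b_+,b_-}\int\sup_{l\ge0}G(x,l)\,\mu(\di x),
\]
where $G$ is given by \eqref{eq:Gloc} and the minimum is over bounded Borel functions. It is attained with $|b_\pm|\le5\kappa$.
\end{theorem}

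\begin{proof}
(i) Necessity follows from Lemmas~\ref{lem:locopt} and~\ref{lem:ordered}. Suppose that a law is ordered by its index and has $l^*=\infty$. By Lemma~\ref{lem:ordered}, $b_\pm$ are bounded on $[0,\infty)$, and $G(X,L)=H(X)$, where $H=\sup_{l\ge0}G(\cdot,l)$. By \eqref{eq:weakloc}, every law in $\Vc$ has value at most $\int H\,\di\mu$, and the given law attains this bound. Finally, if $|X|\ge\delta$, then \eqref{eq:V} gives $-q'\le q/\delta$. So $q(l)\ge\exp(-l/\delta)$ and $l^*=\infty$.

(ii) Take an optimal law. On a level set of $A$ we have $A'=0$, and hence $F'=A$, almost everywhere. By hypothesis such a set is null. So $A(L)$ has no atoms, and \eqref{eq:psi} gives $|X|=\psi_\pm(A(L))$ on $\{\pm X>0\}$.

The average of two optimal laws is optimal, so both are carried by the graphs of the same two functions $\varphi_\pm$. For each of them, \eqref{eq:V} gives $n_\pm=q/(2\varphi_\pm)$ as long as $q>0$. Together with $q(0)=1$ and $q'=-n_+-n_-$, this determines $q$. Thus the optimal law is unique. By Lemma~\ref{lem:laws} it is realised by $\tau_\varphi$.

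Any optimal $\tau$ stops on one of the two boundaries, so $\tau\ge\tau_\varphi$. The variable $B_{\tau_\varphi}=\E[B_\tau\mid\Fc_{\tau_\varphi}]$ has the same law as $B_\tau$, and is therefore equal to it. By uniform integrability $B$ is constant on $[\tau_\varphi,\tau]$, so $\tau=\tau_\varphi$.

(iii) The inequality $\le$ follows from \eqref{eq:weakloc}. Let $\mu_k$ be obtained from $\mu$ by moving the mass in $(-1/k,1/k)$ to $\pm1/k$, preserving the mean. Write $v_k$ and $v$ for the values of the problems with targets $\mu_k$ and $\mu$. The proof of (i) gives functions $b^k_\pm$, bounded by $5\kappa$, for which $H_k=\sup_lG_k(\cdot,l)$ satisfies $\int H_k\,\di\mu_k=v_k$. Each $H_k$ is $5\kappa$-Lipschitz, and $(v_k)$ is bounded.

Along a subsequence, $H_k\to H$ locally uniformly and $b^k_\pm\to b_\pm$ in the weak$^*$ topology of $L^\infty$. By Lemma~\ref{lem:exist}, $\int H\,\di\mu=\lim v_k\le v$. In the limit, $G(\cdot,l)\le H$ for almost every $l$. On the exceptional null set put $b_\pm=-5\kappa$. The inequality then holds for every $l$, since $G(0,\cdot)$ is continuous.
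\end{proof}

\begin{remark}
If $F$ is convex the index is non-decreasing, and if $F$ is concave it is non-increasing. This recovers the shape of the two Vallois embeddings.

The unboundedness condition in (i) cannot be omitted. Let $X$ be uniform on $[-1,1]$, let $L=1-|X|$, and take $F(l)=(l-1)^+$. This law lies in $\Vc$. Its index is zero, so it is trivially ordered. However its value is zero, while $L=-|X|-\log(1-|X|)$ gives a law in $\Vc$ with positive value.
\end{remark}

\section{Examples and Superhedging}\label{sec:ex}

\subsection{The optimal hedges}

In the setting of Theorem~\ref{thm:criterion}, take an optimal law and put $p(m)=\int_0^mw$. Let $S$ be any continuous path with $S_0=0$, and let $S^*$ be its running maximum. While $S^*\in I$, the function $p(S^*)$ has finite variation, so $\int p(S^*)\,\di S$ can be defined by parts. Since $S=S^*$ on the support of $\di S^*$,
\[
\int_0^Tp(S^*_t)\,\di S_t=\int_0^{S_T^*}(S_T-y)w(y)\,\di y .
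\]
Thus, for every continuous path with $S^*_T\in I$,
\[
f(S_T,S^*_T)\le H(S_T)-\int_0^Tp(S^*_t)\,\di S_t .
\]
The restriction on $S_T^*$ is empty if $\mu$ is unbounded above, and holds almost surely in every calibrated model. The hedge costs $\int H\,\di\mu$ and replicates in every optimal model. By \eqref{eq:w}, the position in the asset can be read off from such a model:
\[
p(m)=\E\Big[\frac{\partial_mf(X,M)}{a(M)};X<M\le m\Big].
\]

For the local time, take minimisers $b_\pm$ in Theorem~\ref{thm:local}(iii), and put $H=\sup_lG(\cdot,l)$. The formulae of Tanaka and of balayage \cite[Chapter VI]{RY} give, almost surely,
\[
F(L_t)\le H(B_t)-\int_0^t\big(b_+(L_u)\ind_{\{B_u>0\}}-b_-(L_u)\ind_{\{B_u<0\}}\big)\,\di B_u .
\]
Here the static payoff is Lipschitz and the position in the asset is bounded by $5\kappa$.

\subsection{Payoffs with flat pieces}

Butterflies and call spreads satisfy the assumptions of the optimality criteria, but not those of the uniqueness statements. They still have optimisers of the same form.

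\begin{corollary}
Let $\lambda=\delta_0$, let $F$ be Lipschitz, and split $[0,\infty)$ into finitely many intervals. If $F$ is monotone on each of them, Problem~\ref{prob:max} with $f=F$ has an optimiser of the form \eqref{eq:taumax}. If $F$ is convex or concave on each of them, Problem~\ref{prob:loc} has an optimiser of the form \eqref{eq:tauloc}.
\end{corollary}

\begin{proof}
We may assume that $\mu\neq\delta_0$. In the first case add $\pm1/k$ to $F'$ on each interval, with the sign which makes the monotonicity strict. By Lemma~\ref{lem:exist}, a subsequence of the corresponding optimal laws converges to an optimal law $\pi$ for $F$. Over the interior of each interval, the off-diagonal part of the support of $\pi$ is a monotone set. Indeed, by Theorem~\ref{thm:criterion}(iii), its points are limits of points on monotone graphs. A monotone set has at most countably many sections with more than one point. Since $M$ is atomless on $\{X<M\}$, $X$ is a function of $M$ there.

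In the second case add $\pm\exp(-l)/k$ to $F'$, so that it becomes strictly monotone on each interval. For the perturbed payoff and its optimal law, $\di\big(q(A-F')\big)=-q\,\di F'$. So $A'$ changes sign at most once on each interval, and $\varphi_\pm$ are monotone on either side of that point. Pass to a subsequence along which these points and the laws converge, and argue as before for each sign of $X$.
\end{proof}

\subsection{Explicit solutions}

In the following examples $\lambda=\delta_0$.

\begin{example}[A straddle on the maximum]
Let $\mu$ be as in Problem~\ref{prob:max}, with a continuous, strictly increasing quantile function $Q$. Fix $c\in(0,1)$ with $1-c^2\le\mu((-\infty,0))$. For $s\in(0,1)$ put
\[
u(s)=\begin{cases}1-s,&s\le c^2,\\ |s-c^2/s|,&s>c^2,\end{cases}\qquad x(s)=Q(u(s)),\qquad m(s)=\frac1s\int_0^sx .
\]
Let $K=m(c)$, and let $U$ be uniform on $(0,1)$. We claim that $(x(U),m(U))$ has the unique optimal law for $F(m)=|m-K|$.

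For $v\le1-c^2$, the two solutions of $|s-c^2/s|=v$ differ by $v$. So $u$ preserves Lebesgue measure, and $x(U)\sim\mu$. On $(0,c)$ the function $x$ decreases, so $x<m$. On $(c,1)$ we have $x<0$ and $s\,m(s)=-\int_s^1x>0$. Thus $m$ decreases strictly from $r$ to $0$, the law lies in $\Rc$, and $a(m(s))=s$. The boundary is given by $\xi(m(s))=x(s)$.

Since $w\,\di y=-F'\,\di\log a$, we find that $p(m(s))=\log\max(s,c^2/s)$. Therefore $\xi=\psi\circ p$, where $\psi$ is the increasing function
\[
\psi(\log z)=\begin{cases}Q(z-c^2/z),&c<z\le1,\\ Q(1-c^2/z),&z>1.\end{cases}
\]
Hence $G(x,m)=F(0)+\int_0^{p(m)}(x-\psi(t))\,\di t$, which is largest where $\xi(m)=x$. Theorems~\ref{thm:unique} and~\ref{thm:criterion} prove the claim.

The strike depends continuously on $c$ and tends to zero as $c\to1$, so all sufficiently small positive strikes arise. If $\mu$ is uniform on $[-1,1]$, then $K=c-1-2c\log c$ for $2^{-1/2}\le c<1$. Each terminal value below $Q(1-c^2)$ is reached from two values of the maximum, one on either side of $K$. So the optimiser does not come from dividing the range of $\mu$ between a Perkins and an Az\'ema--Yor construction.
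\end{example}

\begin{example}[Arbitrary boundaries]
Let $\xi$ be any Lipschitz function on $[0,\infty)$ such that $y-\xi(y)$ lies between two positive constants. Let $\mu$ be the law embedded by \eqref{eq:taumax} with $\Theta=\infty$, and put $F(m)=\int_0^m(y-\xi(y))\,\di\xi(y)$. Then $w=\xi'$, and $G(x,m)+\frac12(x-\xi(m))^2$ does not depend on $m$. By Theorem~\ref{thm:criterion}, this embedding is optimal for $F$. Thus every such boundary, however often it changes direction, is optimal for some payoff.
\end{example}

\begin{example}[A call spread on the local time]
Let $\mu$ be symmetric, and let $Q$ be the quantile function of $|X|$. Suppose that $Q(0+)>0$, and fix $0<s_2<s_1<1$. Let $u$ be a measure-preserving map of $(0,1)$ which ranks the points $s$ in increasing order of $(s\wedge s_1-s_2)^+/s$, with ties broken arbitrarily. Put
\[
l(s)=\int_s^1Q(u(t))\,\frac{\di t}t,\qquad K_i=l(s_i).
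\]
Let $L=l(U)$ and $|X|=Q(u(U))$, and give $X$ an independent symmetric sign. This law satisfies \eqref{eq:V}, and $L$ is unbounded. For $F(l)=(l-K_1)^+-(l-K_2)^+$ the index is $A(l(s))=(s\wedge s_1-s_2)^+/s$. So the law is optimal, by Theorem~\ref{thm:local}(i). The boundaries move apart until the local time reaches $K_1$, and move together until it reaches $K_2$. The smallest terminal values are kept until after $K_2$.
\end{example}

\section{Conclusions and Further Work}\label{sec:concl}

For the maximum and the local time, monotonicity and convexity are what make the optimiser independent of the payoff. They are not needed for it to be given by a boundary. Without them the boundary depends on both $F$ and $\mu$. We have characterised it, but have found it in closed form only in examples. The following questions remain.
\begin{itemize}
\item Our repair of the constraint uses the fact that the maximum and the local time grow only when the process is at a single position. The quadratic variation has no such property. For which non-convex options on variance can the optimiser still be described by boundaries?
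\item For a general starting law we have proved the form and uniqueness of the optimiser, but only a local optimality condition. What is the global condition when $\{a>0\}$ has several components?
\item Do the results extend to call prices at several maturities, and, for the local time, to targets with an atom at zero?
\end{itemize}

\appendix
\section{Construction of the Embeddings}\label{app}

We prove Lemma~\ref{lem:laws} by the classical excursion argument; see \cite[Chapter XII]{RY} and \cite{Rog}. We attach independent marks to the excursions of $B$, and reveal each mark once its excursion has begun. The process $B$ remains a Brownian motion in the resulting filtration.

\begin{proof}[Proof of Lemma~\ref{lem:laws}\textup{(i)}]
Let $\sigma_y=\inf\{t:B_t>y\}$. For an embedding $\tau$, optional stopping at $\sigma_y\wedge\tau$ gives \eqref{eq:R}.

Conversely, let $\pi\in\Rc$, and let $\nu$ be the law of $M$, so that $\di a=\di\lambda-\di\nu$. Let $O=\{y:a(y-)\wedge a(y)>0\}$. On $\{a>0\}$ define
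\[
\Lambda(\di y)=\frac{\nu(\di y)}{a(y)+\nu(\{y\})}=\frac{\nu(\di y)}{a(y-)+\lambda(\{y\})}.
\]
We define a survival function $S_z$ on $[z,\infty)$ for each starting point $z$. If $a(z)=0$, put $S_z=0$. Otherwise let $\beta(z)=\inf\{y>z:y\notin O\}$. Let $S_z(y)$ be the product integral $\prod_{[z,y]}(1-\di\Lambda)$ for $y<\beta(z)$, and zero for $y\ge\beta(z)$.

We claim that $\tilde a(y):=\int_{(-\infty,y]}S_z(y)\,\lambda(\di z)$ equals $a(y)$. If $y\notin O$, only $z=y$ can contribute. Then either both sides vanish, or $a(y-)=0<a(y)$ and $\tilde a(y)=\lambda(\{y\})-\nu(\{y\})=a(y)$. On a component of $O$, both functions solve
\[
\di g=\di\lambda-\big(g(y-)+\lambda(\{y\})\big)\,\di\Lambda .
\]
So $|a-\tilde a|$ is non-increasing there. It tends to zero at the left end of the component, by right-continuity if that end is finite, and because both functions are at most $\lambda((-\infty,y])$ otherwise. This proves the claim.

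By \eqref{eq:Rdiff}, $(y-x)\,\pi(\di x,\di y)=k_y(\di x)\,a(y)\,\di y$ for probability measures $k_y$ on $(-\infty,y)$. The excursions of $B$ below its maximum, indexed by the level $y$, form a Poisson point process in which depth greater than $d$ has rate $1/d$. Mark the excursion at level $y$ with a point of law $k_y$, and stop if it reaches its mark. The successful pairs of mark and level then have intensity $\ind_{\{x<y\}}\pi(\di x,\di y)/a(y)$.

Also stop when the maximum reaches a level $\Theta$, drawn at time zero as follows. Given $B_0=z$, take $\Theta=z$ if $a(z)=0$. Otherwise take $\Theta\in[z,\beta(z)]$ with
\[
\P(\Theta>y\mid B_0=z)=S_z(y)\exp\Big(\int_z^y\frac na\Big),\qquad z\le y<\beta(z).
\]
The right side is non-increasing, because $(n/a)\,\di y$ is bounded by the atomless part of $\Lambda$.

The resulting stopping time $\tau$ satisfies $\P(M_\tau>y\mid B_0=z)=S_z(y)$ for $y\ge z$. Hence $\P(B_0\le y<M_\tau)=a(y)$, so $M_\tau\sim\nu$ and $\tau$ is finite. By the compensation formula, the law of $(B_\tau,M_\tau)$ agrees with $\pi$ off the diagonal, and hence everywhere. If $k_y=\delta_{\xi(y)}$, then $\tau$ is \eqref{eq:taumax}.

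It remains to prove uniform integrability. The local martingale $B_{\cdot\wedge\tau\wedge\sigma_y}$ is bounded above by $B_0\vee y$, so it is a closed submartingale. By \eqref{eq:R},
\[
\E[B_{\tau\wedge\sigma_y}]=\E[X;M\le y]+y\,\P(M>y)+C_\lambda(y)=\E[B_0].
\]
It is therefore a uniformly integrable martingale. By \eqref{eq:R2}, $\E|B_{\tau\wedge\sigma_y}-B_\tau|\le2C_\mu(y)$, which tends to zero as $y\to\infty$. Thus $B_{t\wedge\tau}=\E[B_\tau\mid\Fc_t]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:laws}\textup{(ii)}]
For bounded Borel $b$, the processes $2b(L_t)B_t^\pm-\int_0^{L_t}b$ are martingales, by the balayage formula. When stopped at an embedding they are uniformly integrable, since $\E[L_\tau]=\E|B_\tau|$. This gives \eqref{eq:V}.

Conversely, for $\pi\in\Vc$ write $2x^\pm\pi(\di x,\di l)=k^\pm_l(\di x)\,q(l)\,\di l$, with probability measures $k_l^\pm$. Excursions from zero which reach $x\ne0$ occur at rate $1/(2|x|)$ in local time. Mark an excursion of sign $\pm$ at local time $l$ with a point of law $k^\pm_l$, and stop when a mark is first reached. The successful pairs have intensity $\pi(\di x,\di l)/q(l)$, so the first of them has law $\pi$. If $k_l^\pm=\delta_{\pm\varphi_\pm(l)}$, the stopping time is \eqref{eq:tauloc}. Finally,
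\[
\E|B_{t\wedge\tau}|=\E[L_{t\wedge\tau}]\longrightarrow\E[L_\tau]=\E|B_\tau| .
\]
By Scheff\'e's lemma $B_{t\wedge\tau}\to B_\tau$ in $L^1$, so $\tau$ is an embedding.
\end{proof}

\end{document}
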